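\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIN}{\mathrm{LIN}}

\begin{document}

\title{The Price of Simple Menus in Two-Outcome Contracts\\ with Information Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Papireddygari and Waggoner, in which an agent may buy a private signal before choosing a contract and one of $n$ hidden actions.
We take the outcome to be success or failure, and let the principal maximize profit over deterministic menus with limited liability.
Suppose that some action is free.
A linear contract is then known to be optimal if the signal is absent or costless.
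We show that with a costly signal, the worst-case ratio between the best menu and the best linear contract is $1+\ln n\pm o(1)$.
For every $k$, menus of at most $k$ contracts also have worst-case ratio $1+\ln n\pm o(1)$, when the number of signal realizations is unrestricted.
If no free action is assumed, the worst-case ratio for linear contracts is exactly $n$.
Finally, maximizing profit is weakly NP-hard with just two outcomes and two actions.
\end{abstract}

\section{Introduction}
A principal who delegates a task often wants the agent to investigate it before deciding how hard to work.
\citet{pw} model this as \emph{Contracts with Information Acquisition}:
\begin{enumerate}
\item The principal posts a menu of outcome-contingent contracts.
\item The agent may secretly pay $\kappa$ to see a signal.
\item The agent picks a contract and a costly hidden action.
\item An outcome is drawn according to the signal and the action, and the contract pays out.
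\end{enumerate}
They identify menus with proper scoring rules, and give a linear program for the cheapest menu that implements a \emph{given} plan of the agent.
They close by asking about the plan that maximizes the principal's utility, which they expect to lead to simpler solutions, and about how well linear contracts perform.

We show how much simplicity is possible when the task either succeeds or fails.
Here each ingredient of the model is easy on its own.
Hidden actions call for one linear contract, and pure information acquisition calls for two contracts.
When the two are combined, no bounded number of contracts guarantees a constant fraction of the optimal profit.

\paragraph{Example.}
A firm hires a salesperson to win a client.
She can first research whether the client is winnable, and then decide how much to spend on the pitch.
Under a pure commission, she may skip the research and make a middling pitch.
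If the firm also offers a salary, which she can choose after bad news, the research becomes more valuable to her.
We ask how much such additional options can be worth to the firm, and how many it needs.

\paragraph{Free actions.}
An action is \emph{free} if its cost is zero.
Work on approximation in contract theory usually assumes that one exists, while \citet{pw} do not.
We treat both cases, and the answers for linear contracts differ exponentially.

\subsection{Our results}
All results concern two outcomes, with failure worth zero, and deterministic menus with limited liability.
Let $n$ be the number of actions.
Let $\OPT$, $\OPT_k$ and $\LIN$ be the best profit from any menu, from a menu of at most $k$ contracts, and from a linear contract.

\paragraph{Linear contracts.}
With a free action, $\OPT\le(1+\ln(n+1))\LIN$, however many realizations the signal has (Section \ref{sec:linear}).
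The factor is tight up to an additive $o(1)$, already for a binary signal and a menu of one salary and one commission.
Without a free action, the tight factor is $n$.

\paragraph{Menus of bounded size.}
Those examples suggest adding a few contracts to the linear one.
Our main construction shows that this does not improve the guarantee (Section \ref{sec:bounded}).
For every large $n$, every $k$ and every $\epsilon>0$, there is an instance with $n$ actions, one of them free, in which
\[ \OPT_k\le(1+\epsilon)\LIN \qquad\text{and}\qquad \OPT\ge\Big(1+\ln n-O\big(\tfrac{\ln n}{\sqrt n}\big)\Big)\LIN . \]
The number of signal realizations grows with $k$, but the number of actions does not.

\paragraph{Choosing the plan.}
Computing $\OPT$ is NP-hard with two outcomes and two actions (Section \ref{sec:hard}).
So unless $\mathrm P=\mathrm{NP}$, the efficient algorithm for a given plan cannot be extended to optimize over plans, even for the smallest nontrivial outcome and action sets.
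The reduction is from \textsc{Partition}, so it does not rule out an approximation scheme.

\subsection{Related work}
\paragraph{Contracts with private types.}
When $\kappa=0$, the signal acts as a private type.
\citet{gm} show that a single contract is then optimal for binary outcomes, and \citet{cmg} solve that case in polynomial time.
Comparing a menu with its steepest contract, as we do in Lemma \ref{lem:subsidy}, is an idea from this line of work.
Hardness results in this literature use more outcomes \citep{gsw,cmg}; the latter uses four.
Its separations between menus and single contracts use more outcomes or randomization \citep{gswz,cclxz}.
We obtain both phenomena with two outcomes and deterministic menus, where they are caused by the cost of the signal.

\paragraph{Linear contracts.}
With many outcomes and no signal, \citet{drt} show that linear contracts lose a tight factor of $n$.
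We use their upper-envelope analysis, and our ladders are a form of their equal-revenue instances.
With $\tau$ equally likely types that share action costs, the factor is $\Theta(n\log\tau)$ \citep{gsw}.
These upper bounds compare profit to welfare.
That comparison cannot give a logarithmic bound, since welfare can approach $n\cdot\LIN$ even with two outcomes and no signal.

\paragraph{Information acquisition.}
The idea that a choice between weak and strong incentives encourages an agent to learn appears in \citet{ls} and \citet{ckr}; see also \citet{im}.
Without hidden actions, and with a known prior on a binary outcome, optimal scoring rules are V-shaped, so they consist of two contracts \citep{hlsw,pw}.
We are not aware of earlier approximation or hardness results for profit maximization in the combined model.

\section{Preliminaries}
\paragraph{The setting.}
The signal $S$ is drawn from a finite set $\Sigma$ according to a full-support prior $q$, and costs $\kappa\ge0$ to observe.
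Each of the $n$ actions $a$ has a cost $c_a\ge0$ and succeeds with probability $p_{a,\sigma}$ when $S=\sigma$.
We write $p_a=\E p_{a,S}$.
Success is worth $1$ to the principal and failure is worth $0$, so we refer to success probabilities as \emph{outputs}.

A contract pays $t(1)\ge0$ on success and $t(0)\ge0$ on failure.
Its expected payment at output $p$ is $\bar t(p)=t(0)+(t(1)-t(0))p$.
A menu $T$ is represented by the convex function $G=\max_{t\in T}\bar t$.
Unchosen contracts can be deleted, so we take menus to be finite.

\paragraph{Plans and profit.}
The agent has three kinds of \emph{plan}, each with an output $P$ and a cost $C$.
She may decline, with $P=C=0$.
She may take an action $a$ uninformed, with $P=p_a$, $C=c_a$ and payment $G(p_a)$.
Or she may buy the signal and follow a map $f$ from signals to actions, with $P=\E p_{f(S),S}$, $C=\kappa+\E c_{f(S)}$ and payment $\E G(p_{f(S),S})$.
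The \emph{welfare} of a plan is $w=P-C$.
The agent maximizes her utility $U$, which is payment minus cost, and breaks ties in the principal's favor.
The principal's profit is $\Pi=w-U$.

\paragraph{Linear contracts.}
The linear contract with \emph{share} $\beta\in[0,1]$ is $\bar t(p)=(1-\beta)p$.
Under it, a plan gives $w-\beta P$ to the agent and $\beta P$ to the principal.
Let $u(\beta)$ be the agent's best utility without the signal, including declining, and let $v(\beta)$ be her best utility with it.
Both are nonincreasing, convex and piecewise linear.
Let $f_\beta$ be an informed plan that attains $v(\beta)$ and, in each signal, breaks ties toward larger output.

\subsection{Profitable menus are commissions plus subsidies}
\begin{lemma}\label{lem:mono}
Consider finitely many pairs $(P,C)$, a number $\beta\ge0$, and a payment function $G$ with slopes at most $1-\beta$.
Let $(P,C)$ maximize $G(P)-C$.
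Let $(P',C')$ maximize $(1-\beta)P'-C'$, with ties broken toward larger output.
Then $P'\ge P$ and $P'-C'\ge P-C$.
\end{lemma}
\begin{proof}
If $P'<P$, then $C-C'\le G(P)-G(P')\le(1-\beta)(P-P')$, contradicting the choice of $(P',C')$.
Hence $(P'-C')-(P-C)\ge\beta(P'-P)\ge0$.
\end{proof}

\begin{lemma}\label{lem:single}
$\OPT_1=\LIN$. Moreover, a menu under which the agent does not buy the signal earns at most $\LIN$.
\end{lemma}
\begin{proof}
Suppose a contract $t$ earns $\Pi>0$ from a plan with output $P$ and welfare $w$.
Put $\beta=\Pi/P\le1$.
Since $t(0)\ge0$, the slope of $\bar t$ is at most $1-\beta$.
By Lemma \ref{lem:mono}, some best non-declining plan at share $\beta$ has output at least $P$.
Its utility is at least $w-\Pi\ge0$, so it is a best response, and $\LIN\ge\beta P=\Pi$.
The second claim follows because an uninformed agent uses at most one contract.
\end{proof}

\begin{lemma}\label{lem:subsidy}
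Suppose a menu of at most $k$ contracts earns $\Pi>\LIN$.
Then the agent follows an informed plan $f$, and $G(p)=(1-\beta)p+D(p)$, where $0<\beta\le1$ and the \emph{subsidy} $D$ is nonnegative, nonincreasing and has at most $k$ linear pieces.
Moreover,
\[ \Pi=\beta P(f)-\E D(p_{f(S),S}) \qquad\text{and}\qquad U\ge\max\{u(\beta),v(\beta)\}. \]
For each $\gamma\in[0,\beta]$ and in each signal, the action of $f_\gamma$ has at least the output and the welfare of the action of $f$.
\end{lemma}
\begin{proof}
The plan is informed by Lemma \ref{lem:single}.
Let $1-\beta$ be the maximum of $0$ and the slopes of the contracts.
Then $D$ is nonincreasing, and $D\ge0$ by limited liability.
The formula for $\Pi$ is immediate, and it forces $\beta>0$.
The bound on $U$ holds because $D\ge0$.
The last claim is Lemma \ref{lem:mono}, applied within each signal.
\end{proof}

If $\kappa=0$ and there is a free action, then $f_\beta$ is a best response at share $\beta$ and earns at least $\Pi$.
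This contradiction recovers the known optimality of linear contracts.

\section{Linear Contracts}\label{sec:linear}
\subsection{The upper bound}
\begin{theorem}\label{thm:upper}
Every two-outcome instance with $n$ actions has $\OPT\le n\cdot\LIN$.
If some action is free, then $\OPT\le(1+\ln(n+1))\LIN$.
\end{theorem}
A menu can beat linear contracts only through a range of shares on which the agent would otherwise stay uninformed.
We show that the gain is logarithmic in the ratio of the endpoints of this range, and that a free action limits the ratio to $n+1$.

\begin{proof}
Let $L=\LIN$, take a menu with $\Pi>L$, and apply Lemma \ref{lem:subsidy}.
Since $w(f)>0$, a small positive share induces positive output, so $L>0$.
Put $P=P(f)$ and $\beta^*=L/P$.
Then $\beta^*<\beta$, because $\beta P\ge\Pi$.

For $\gamma\in(\beta^*,\beta]$ we have $\gamma P(f_\gamma)\ge\gamma P>L$.
So $f_\gamma$ is not a best response at share $\gamma$, which means $u(\gamma)>v(\gamma)$.
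Let $\hat\beta$ be the largest number in $[\beta,1]$ such that $u\ge v$ on $[\beta^*,\hat\beta]$.
On this interval, any plan attaining $u(\gamma)$ is a best response, so $-u'(\gamma)\le L/\gamma$ wherever the derivative exists.
Also $u(\beta^*)\ge v(\beta^*)\ge w(f)-L\ge\Pi+u(\beta)-L$.
Therefore
\begin{equation}\label{eq:log}
\Pi\le L+u(\beta^*)-u(\beta)\le L+L\ln(\beta P/L).
\end{equation}

Next we claim that
\begin{equation}\label{eq:count}
u(\beta^*)-u(\hat\beta)\le(n-1)L.
\end{equation}
Assign each nonconstant linear piece $[\gamma_1,\gamma_2]$ of $u$ on $[\beta^*,\hat\beta]$ to an action $a$ that attains it.
Different pieces get different actions, and the piece contributes $p_a(\gamma_2-\gamma_1)\le L-\beta^*p_a$.
This proves \eqref{eq:count} if there are fewer than $n$ pieces.
If there are $n$, use $\sum_ap_a\ge\E p_{f(S),S}=P$ to bound the total by $nL-\beta^*P=(n-1)L$.
Since $u(\beta)\ge u(\hat\beta)$, inequalities \eqref{eq:log} and \eqref{eq:count} give $\Pi\le nL$.

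Now let $a_0$ be a free action.
We claim that $v(\beta)\ge u(\hat\beta)-L$.
If $\hat\beta<1$, then $v(\beta)\ge v(\hat\beta)=u(\hat\beta)$.
Suppose instead that $\hat\beta=1$, so $u(\hat\beta)=0$.
The action $a_0$ is a best response at share $1$, so $p_{a_0}\le L$.
Every contract $t$ in the menu satisfies
\[ (1-p_{a_0})\,t(0)\le\bar t(p_{a_0})\le U\le1-\Pi<1-p_{a_0}. \]
Hence $t(0)<1$, and so $t(0)\le U+p_{a_0}t(0)\le U+L$.
Thus $D\le D(0)\le U+L$, and
$v(\beta)\ge w(f)-\beta P=U-\E D(p_{f(S),S})\ge-L$.
This proves the claim.

Evaluating $f_\beta$ at share $\beta^*$ now gives
\[ u(\beta^*)\ge v(\beta^*)\ge v(\beta)+(\beta-\beta^*)P\ge u(\hat\beta)+\beta P-2L. \]
By \eqref{eq:count}, $\beta P\le(n+1)L$.
Substituting into \eqref{eq:log} finishes the proof.
\end{proof}

\subsection{Ladders}
In the next two constructions we let outputs exceed $1$.
Dividing all outputs, action costs, $\kappa$ and contract intercepts by one large constant restores the model and preserves ratios of profits.
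A line with nonnegative slope and intercept satisfies limited liability at every scale.

\begin{definition}[Ladder]
Given $P_0=0$ and $1<P_1<\dots<P_z$, set $w_0=0$ and $w_j=w_{j-1}+1-P_{j-1}/P_j$.
\emph{Rung $j$} has output $P_j$, cost $C_j=P_j-w_j$, and utility $\lambda_j(\beta)=w_j-\beta P_j$ at share $\beta$.
The ladder has an \emph{$(M,r)$-tail from $h$} if $z=h+r$ and $P_{j+1}=M^{1/r}P_j$ for $h\le j<z$.
\end{definition}

We have $w_1=1$, $w_j\le j$, and
\begin{equation}\label{eq:rung}
\lambda_j(\beta)-\lambda_{j-1}(\beta)=(P_j-P_{j-1})(1/P_j-\beta).
\end{equation}
Taking $\beta=1$ shows that the costs $C_j$ strictly increase.
Equation \eqref{eq:rung} also shows that rung $j\ge1$ is a best rung at $\beta=1/P_j$, and is not a best rung when $\beta P_j>1$.
So the best linear contract earns exactly $1$ from an agent who chooses among the rungs.

For a ladder with an $(M,r)$-tail from $h$, define
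\[ \Delta=\Delta(M,r)=r(1-M^{-1/r}),\qquad U^*=w_h-1,\qquad d=M-1-\Delta. \]
From $x-x^2/2\le1-e^{-x}\le x$ we get
\begin{equation}\label{eq:delta}
\ln M-\frac{(\ln M)^2}{2r}\le\Delta\le\ln M,
\end{equation}
and $0\le d\le M-1$.
At share $1/P_h$, the best rung gives the agent $U^*$, while rung $z$ gives her $w_z-M=U^*-d$.
Our menus will pay a subsidy of $d$ to rung $z$ without raising any plan above $U^*$.
Their profit is then $w_z-U^*=1+\Delta$.

\subsection{Matching examples}
\begin{theorem}\label{thm:binary}
There are two-outcome instances with a binary signal and $\LIN>0$ as follows.
\begin{enumerate}
\item[(a)] For all integers $M\ge2$ and $r\ge1$, one with $M+r+2$ actions, including a free action, and $\OPT_2\ge(1+\Delta(M,r))\LIN$.
\item[(b)] For all $n\ge2$ and $\epsilon>0$, one with $n$ actions, none of them free, and $\OPT_2\ge(n-\epsilon)\LIN$.
\end{enumerate}
\end{theorem}
\begin{proof}
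We use a ladder with an $(M,r)$-tail from $h$, and an index $j_0$.
For (a), take $j_0=0$, $h=M+1$, $P_1=2$, and $P_{j+1}=2MP_j$ for $1\le j<h$.
Then $U^*=M-\frac12$.
For (b), take $j_0=h=1$, $r=n-1$ and $P_1=M+1$, with $M$ large enough that $1+\Delta\ge n-\epsilon$.
Then $U^*=0$ and $C_1=M$.
In both cases $d<U^*+C_{j_0}$.

The actions are $j_0,\dots,z$.
The signal is good with a small probability $\theta>0$, and bad otherwise.
Action $j$ has output $P_j/\theta$ if the signal is good and $0$ if it is bad.
It costs $C_j$, except that action $z$ costs $P_z$.
Set $\kappa=C_z-\theta P_z-(1-\theta)C_{j_0}$, which is positive for small $\theta$.

Every rung below $z$ is available without the signal.
Rung $z$ is the informed plan $f$ that takes $z$ on good news and $j_0$ on bad news.
No other plan with output $P_z$ is cheaper.
An informed plan that takes $j<z$ on good news has output $P_j$ and cost at least $C_z-\theta(P_z-C_j)$, which exceeds $C_j$ for small $\theta$.
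So best responses to linear contracts are rungs, and $\LIN=1$.

Offer the linear contract with share $1/P_h$ together with the constant payment $s=d/(1-\theta)$.
For small $\theta$ we have $s-C_{j_0}\le U^*$, so no uninformed plan gives more than $U^*$.
An informed agent takes $s$ and $j_0$ on bad news.
For small $\theta$, she takes the linear contract and $z$ on good news.
Thus $f$ is her best informed plan, and it gives her $\lambda_z(1/P_h)+d=U^*\ge0$.
The profit is $1+\Delta$.
\end{proof}

\section{Menus of Bounded Size}\label{sec:bounded}
\begin{theorem}\label{thm:bounded}
Let $M\ge2$, $r\ge1$ and $k\ge1$ be integers, and let $0<\epsilon\le1$.
There is a two-outcome instance with $n=M+r+5$ actions, including a free action, in which $\LIN>0$,
\[ \OPT\ge(1+\Delta(M,r))\LIN,\qquad\text{and}\qquad\OPT_k\le(1+\epsilon)\LIN. \]
\end{theorem}

\begin{corollary}
Fix any $k\ge1$.
Over two-outcome instances with $n$ actions, a free action and $\OPT>0$, the supremum of $\OPT/\OPT_k$ lies between $1+\ln n-O(\ln n/\sqrt n)$ and $1+\ln(n+1)$.
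The implied constant does not depend on $k$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}.
For the lower bound, take $r=\lceil\sqrt n\ln n\rceil$ and $M=n-r-5$, apply \eqref{eq:delta}, and let $\epsilon\to0$.
\end{proof}
The same choice of $r$ in Theorem \ref{thm:binary}(a) gives the lower bound for $k=1$ with a binary signal.

The construction has two kinds of signal.
\emph{Chain} signals cap the drop of the subsidy on each of many consecutive intervals of outputs.
The caps decrease geometrically, so a single linear piece can make good use of only a constant number of them.
A subsidy that uses them all is very large at output $0$, and would tempt the agent to do nothing.
\emph{Main} signals remove this temptation.
They create a long ladder of informed plans, which raises the agent's utility without adding actions or increasing $\LIN$.

\subsection{The instance}
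\paragraph{Parameters.}
Let $\rho=M^{-1/r}$, fix an integer $R\ge16kn/(\epsilon(1-\rho))$, and put $N=2R+1$.
Define
\[ q_i=R^{i-N-1},\quad s_i=n/q_i\quad(1\le i\le N),\qquad\theta=\sum_iq_i\le2/R,\qquad B=s_1(1+4N/\theta). \]
Let $K=\lceil2B\rceil$, $h=K+M+1$ and $z=h+r$.
The last parameter $H$ is taken sufficiently large with all of these held fixed.
Put
\[ \ell=\frac{\theta H}{8N},\qquad c=(1-\theta/2)H,\qquad e_1=H,\qquad e_{i+1}=e_i+\ell+s_i. \]
For large $H$ we have $s_i\le\ell$, and hence $e_{N+1}\le(1+\theta/4)H$.

The ladder starts at $P_1=\sum_iq_ie_{i+1}+(1-\theta)e_{N+1}\ge H$.
It has $P_{j+1}=RP_j$ for $1\le j<h$, and an $(M,r)$-tail from $h$.
Write $j^+=j+1$ for $j<K$, and $K^+=z$.
Let $\Gamma=(C_z-C_1)/(1-\theta)$.

\paragraph{Signals and actions.}
Chain signal $i\in\{1,\dots,N\}$ has probability $q_i$.
Main signal $j\in\{1,\dots,K\}$ has probability $q'_j=(C_{j^+}-C_j)/\Gamma$; these sum to $1-\theta$.
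For $j=0$ and for $K<j<z$, there is a \emph{blind} action with cost $C_j$ and output $P_j$ in every signal.
This gives $M+r+1$ actions, of which action $0$ is free.
There are also four \emph{special} actions:
\begin{center}
\begin{tabular}{llll}
\toprule
action & cost & output in chain signal $i$ & output in main signal $j$\\
\midrule
\textsf{lo} & $c$ & $e_i$ & $0$\\
\textsf{hi} & $c+\ell$ & $e_{i+1}$ & $0$\\
\textsf{base} & $c$ & $0$ & $e_{N+1}$\\
\textsf{big} & $c+\Gamma$ & $0$ & $e_{N+1}+(P_{j^+}-P_j)/q'_j$\\
\bottomrule
\end{tabular}
\end{center}
A special action is \emph{native} to the signals in which its output is positive.
Set $\kappa=C_1-c-\theta\ell\ge\theta H/2-\theta\ell-1>0$.

The informed plan $F_1$ that always takes \textsf{hi} or \textsf{base}, whichever is native, has the output and cost of rung $1$.
Switching to \textsf{big} in main signal $j$ adds $P_{j^+}-P_j$ to output and $C_{j^+}-C_j$ to cost.
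So for $j\le K$, switching in the first $j-1$ main signals gives a plan $F_j$ equal to rung $j$.
Switching in all of them gives a plan $F_z$ equal to rung $z$.
Every rung is therefore available.

\paragraph{Useful facts.}
The following hold for large $H$.
\begin{enumerate}
\item[(F1)] \emph{A special action taken uninformed has welfare below $-B$.}
The first three have output at most $(1-\theta)e_{N+1}\le(1-3\theta/4)H$, so their welfare is at most $-\theta H/4$.
Compared with \textsf{base}, the action \textsf{big} adds output $P_z-P_1$ and cost $\Gamma\ge C_z-C_1$, so it adds welfare at most $z$.
\item[(F2)] \emph{At a share $\beta\le1/P_1$, in each signal, payment minus cost for the cheaper native action exceeds $z$.}
It is at least $(1-1/H)H-c=\theta H/2-1$.
\item[(F3)] \emph{At a share $\beta\le1/P_1$, in chain signal $i$, \textsf{hi} beats \textsf{lo} by more than $s_i/2$.}
The margin is $s_i-\beta(\ell+s_i)\ge s_i-1$, and $s_i>2$.
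\end{enumerate}

\subsection{Results}
\begin{lemma}\label{lem:lin}
For $\beta\le1/P_1$, either $f_\beta=F_j$ with $j\le K$ and $\beta\le1/P_j$, or $f_\beta=F_z$ and $\beta\le1/P_{K+1}$.
Moreover, $\LIN=1$.
\end{lemma}
\begin{proof}
Let $\beta\le1/P_1$.
Blind and non-native actions give at most $z$ in any signal.
By (F2) and (F3), an informed agent takes native actions, and takes \textsf{hi} in the chain signals.
Switching in main signal $j$ gains $\lambda_{j^+}(\beta)-\lambda_j(\beta)$.
By \eqref{eq:rung}, for $j<K$ this has the sign of $1/P_{j+1}-\beta$, and for $j=K$ it is negative if $\beta>1/P_{K+1}$.
This proves the first claim, and shows that every best informed plan is a rung.

By (F1), every best response at these shares is a rung, so their best profit is $1$.
At share $1/P_1$ the agent's best utility is $0$.
At larger shares, every plan with positive output therefore has negative utility, and the profit is $0$.
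\end{proof}

\begin{lemma}\label{lem:good}
$\OPT\ge1+\Delta$.
\end{lemma}
\begin{proof}
Let $D_0$ be the continuous function that is zero from $e_{N+1}$ onward and falls linearly by $s_i/2$ across each $[e_i,e_{i+1}]$.
Extend its first piece back to output $0$.
The magnitudes $s_i/(2(\ell+s_i))$ of its slopes decrease with $i$, so $D_0$ is convex.
Also $D_0(0)\le\sum_is_i/2+Hs_1/(2\ell)\le B$.
The expectation of $D_0$ under $F_z$ is at least
\[ \sum_{i<N}q_is_{i+1}/2=\frac{(N-1)n}{2R}=n\ge d. \]
Scale $D_0$ down to a function $D$ whose expectation under $F_z$ is exactly $d$, and offer $G(p)=(1-1/P_h)p+D(p)$.
Every piece of $G$ has nonnegative slope and intercept.

We have $U^*=(h-1)(1-1/R)\ge B$, so the free action gives at most $U^*$.
The other blind actions have output at least $RH>e_{N+1}$.
They receive no subsidy, and so give at most $U^*$.
Uninformed special actions give negative utility by (F1).

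Since $U^*\le z$, (F2) shows that an informed agent takes native actions.
By (F3) she still prefers \textsf{hi} to \textsf{lo}.
Native actions in main signals receive no subsidy, so she takes \textsf{big} for $j<K$ by \eqref{eq:rung}.
She also takes it for $j=K$, because $w_z-w_K\ge(M+1)(1-1/R)\ge M$ gives $\lambda_z(1/P_h)\ge w_K\ge\lambda_K(1/P_h)$.
Hence $F_z$ is her best informed plan.
It gives her $U^*$, so it is a best response, and the profit is $1+\Delta$.
\end{proof}

\begin{lemma}\label{lem:small}
$\OPT_k\le1+\epsilon$.
\end{lemma}
\begin{proof}
Take a menu of at most $k$ contracts with $\Pi>1$, and obtain $f$, $\beta$ and $D$ from Lemma \ref{lem:subsidy}.

\emph{The plan loses little welfare.}
If $\beta>1/P_1$, then $\Pi\le w(f)\le w(f_{1/P_1})=1$.
If $\beta\le1/P_1$ and $f_\beta=F_j$ with $j\le K$, then $\Pi\le\beta P_j\le1$.
So Lemma \ref{lem:lin} gives $f_\beta=F_z$ and $\beta\le1/P_{K+1}$.
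Then $U\ge\lambda_K(\beta)\ge w_K-1$, and so $w(f)=U+\Pi>w_K$.
Hence
\begin{equation}\label{eq:loss}
w_z-w(f)<w_z-w_K\le M+r+1<n.
\end{equation}

In any signal, a blind action gives what it would give an uninformed agent, which is at most $U\le w_z\le z$.
A non-native action gives less than the free action.
By (F2) and $D\ge0$, the plan $f$ uses only native actions.
By Lemma \ref{lem:subsidy}, there is no signal in which $f$ has more welfare than $F_z$.
Taking \textsf{lo} in chain signal $i$ would lose expected welfare $q_is_i=n$.
Taking \textsf{base} in main signal $K$ would lose $w_z-w_K$.
By \eqref{eq:loss}, $f$ does neither.

\emph{The subsidy falls slowly.}
Let $\delta_i=D(e_i)-D(e_{i+1})$.
Since \textsf{hi} is chosen over \textsf{lo}, we have $\delta_i\le s_i$, that is, $q_i\delta_i\le n$.
For large $H$ we have $C_z\ge R^2P_K-z\ge RC_K$, so
\[ 1-q'_K\le\theta+C_K/C_z\le3/R\le1/2. \]
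Let $p^\dagger$ be the output of \textsf{big} in main signal $K$.
Since \textsf{big} is chosen there over \textsf{base},
\[ D(e_{N+1})-D(p^\dagger)\le(w_z-w_K)/q'_K\le2n. \]
In the other main signals, $f$ has output at least $e_{N+1}$.
Summing over all signals, and using $\sum_{i'<i}q_{i'}\le2q_i/R$, we get
\begin{align*}
\E D(p_{f(S),S})-D(p^\dagger)
&\le2n(1-q'_K)+\sum_iq_i\big(D(e_{i+1})-D(e_{N+1})\big)\\
&\le\frac{6n}{R}+\frac2R\sum_iq_i\delta_i.
\end{align*}

\emph{Few pieces give a small subsidy.}
At most $k-1$ of the intervals $[e_i,e_{i+1}]$ have a kink of $D$ in their interior, and each contributes at most $n$ to $\sum_iq_i\delta_i$.
Group the other intervals by the linear piece that contains them, and consider a group with largest index $i^*$.
All interval lengths lie in $[\ell,2\ell]$, so $\delta_i\le2\delta_{i^*}$ throughout the group.
The group's probabilities sum to at most $2q_{i^*}$, so it contributes at most $4n$.
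Thus $\sum_iq_i\delta_i\le5kn$, and
\begin{equation}\label{eq:subsidy}
\E D(p_{f(S),S})\le D(p^\dagger)+16kn/R\le D(p^\dagger)+\epsilon(1-\rho).
\end{equation}

\emph{A small subsidy gives a small profit.}
We have $p^\dagger\ge P_z-P_K\ge(1-1/R)P_z\ge\rho P_z=P_{z-1}$.
So blind action $z-1$ gives the agent at least $\lambda_{z-1}(\beta)+D(p^\dagger)$.
By \eqref{eq:subsidy} and $v(\beta)=\lambda_z(\beta)$, the plan $f$ gives her at most $\lambda_z(\beta)+D(p^\dagger)+\epsilon(1-\rho)$.
She chooses $f$, so \eqref{eq:rung} yields
\[ (1-\rho)(\beta P_z-1)=\lambda_{z-1}(\beta)-\lambda_z(\beta)\le\epsilon(1-\rho). \]
Therefore $\Pi\le\beta P(f)\le\beta P_z\le1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Combine Lemmas \ref{lem:lin}, \ref{lem:good} and \ref{lem:small}.
\end{proof}

\begin{remark}
\citet{pw} note that $|\Sigma|$ contracts always suffice.
Theorem \ref{thm:bounded} shows that $|\Sigma|$ cannot be replaced by any function of the numbers of actions and outcomes, even if the principal asks only for a constant fraction of the optimal profit.
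\end{remark}

\section{Choosing the Plan}\label{sec:hard}
\begin{theorem}\label{thm:hard}
Deciding whether $\OPT$ is at least a given rational number is NP-hard, even with two outcomes and two actions, one of which is free.
\end{theorem}
Motivating work at low outputs requires $G$ to rise there.
This makes $G$ less V-shaped and weakens the incentive to buy the signal.
We arrange that a fixed amount of rise is harmless, so that the principal must choose signals which use up exactly that amount.
The parameters of this section are unrelated to those of Section \ref{sec:bounded}.

\subsection{The instance}
A \textsc{Partition} instance consists of $N\ge2$ positive integers with sum $Z$.
Divide them by $Z$ to get $\nu_1,\dots,\nu_N$.
The question is whether some set $I$ has $\nu(I):=\sum_{i\in I}\nu_i=\frac12$.
Put
\[ e_i=\tfrac14(1-2^{-i})\ \ (0\le i\le N),\qquad m=e_N,\qquad x_0=2^{N+3},\qquad y=mx_0=2^{N+1}-2,\qquad\tau=\frac{y}{y+1}. \]
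The actions are \emph{rest}, which is free, and \emph{work}, which has a small cost $c$.
The signal costs $\kappa=\frac c2(y-N-\frac12)>0$ and has the following realizations, for $1\le i\le N$.
\begin{center}
\begin{tabular}{llll}
\toprule
signal & output of rest & output of work & weight\\
\midrule
low & $0$ & $0$ & \\
high & $2m$ & $2m+1/x_0$ & \\
hard $i$ & $e_{i-1}$ & $e_i$ & $1$\\
soft $i$ & $e_{i-1}$ & $e_{i-1}+(e_i-e_{i-1})/(1+\nu_i)$ & $\tau\nu_i/2$\\
\bottomrule
\end{tabular}
\end{center}
A hard or soft signal with outputs $p<p'$ and weight $\mu$ has probability $c\mu/(p'-p-c)$.
Resting instead of working in that signal thus loses expected welfare exactly $c\mu$.
The probability of the high signal is set so that rest has prior output $m$.
The low signal has the remaining probability.

We write $\eta$ for any quantity, of either sign, whose absolute value is at most $c\,x_0^{O(1)}$ with an absolute constant in the exponent.
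Take $c=(x_0Z)^{-b}$ for a sufficiently large absolute integer constant $b$.
The instance then has polynomial size, and each $\eta$ below is smaller than $1/(100Z)$ in absolute value.

Since $p'-p\ge1/x_0$, the hard and soft signals have total probability $\eta$.
The low and high signals each have probability $\frac12+\eta$, and work has prior output $m'=m+1/(2x_0)+\eta$.
Let $w^*$ be the welfare of the informed plan that rests only in the low signal.
Then $w^*=m'-c(\frac12+\eta)-\kappa\ge m'-cy/2$.
Define the \emph{loss} of a menu to be $\Lambda=(w^*-\Pi)/c$, and write $g=G/c$.

Suppose the agent buys the signal, rests in the low signal and works in the high one.
Then
\begin{equation}\label{eq:Lambda}
\Lambda=U/c+(\text{total weight of the hard and soft signals in which she rests}).
\end{equation}
If in addition $0\le g\le8(y+1)$ on $[0,1]$, the utility of such a plan satisfies
\begin{equation}\label{eq:U}
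U/c=\tfrac12\Big(g(0)+g(2m+1/x_0)-(y+1)+N+\tfrac12\Big)+\eta.
\end{equation}
We will use the identity $m+1/x_0=m/\tau$.

\subsection{Results}
\begin{lemma}\label{lem:yes}
If $\nu(I)=\frac12$ for some $I$, then some menu has $\Lambda\le y+\tau/4+\eta$.
\end{lemma}
\begin{proof}
Let $x\in[x_0,\frac32x_0]$, and define a continuous $g$ as follows.
For $p\ge m$, let $g(p)=xp$.
On $[e_{i-1},e_i]$, let $g$ rise linearly by $1+\nu_i$ if $i\in I$, and by $1$ otherwise.
The slope on this interval lies in $[2^{i+2},2^{i+3}]$, so $g$ is increasing and convex.
Its last piece has intercept $0$, so all its pieces have nonnegative intercepts.
Thus $cg$ is a valid menu, and $0\le g\le x\le8(y+1)$.

For an informed agent, it is optimal to work in exactly the high signal, the hard signals, and the soft signals in $I$.
Since $g(0)=xm-N-\frac12$, equation \eqref{eq:U} gives
\[ U/c=xm+\frac{(x-x_0)m}{2\tau}+\eta, \]
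with an error bound that is uniform in $x$.
So we can choose $x\ge x_0$ with $x=x_0+\eta$ and $U/c\ge xm$.
Without the signal, and in units of $c$, rest gives $xm$ and work gives $xm'-1=xm-\frac12+\eta$.
Hence the informed plan is a best response, with $U/c=y+\eta$.
The soft signals outside $I$ have total weight $\tau/4$, so \eqref{eq:Lambda} completes the proof.
\end{proof}

\begin{lemma}\label{lem:no}
If a menu has $\Lambda<y+1$, then $\Lambda\ge y+\frac\tau4+\frac\tau2\,|\nu(I)-\frac12|+\eta$ for some $I$.
\end{lemma}
\begin{proof}
If the agent declines or rests uninformed, then $\Pi\le m$, so $\Lambda\ge(m'-m)/c-y/2>y+1$.
If she works uninformed, her contract has slope at least $c/(m'-m)$.
It then pays at least $cm'/(m'-m)=c(2y+1+\eta)$, and again $\Lambda>y+1$.
So she buys the signal.

She rests in the low signal, where work only adds cost.
She works in the high signal, since resting there would add $(\frac12+\eta)(1/x_0-c)/c>y+1$ to the loss.
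Let $cx$ be the slope of the contract she picks in the high signal.
Then $x\ge x_0$, and limited liability gives
\[ U/c\ge g(m)\ge xm\ge y. \]
By \eqref{eq:Lambda}, she works in every hard signal.
Let $I$ be the set of soft signals in which she works.

In a signal where she works, $g$ rises by at least $1$ between the two outputs.
So $g(e_i)-g(e_{i-1})\ge1$ for all $i$, and convexity improves this to $1+\nu_i$ for $i\in I$.
Hence $g(0)\le g(m)-N-\nu(I)$.
The contract chosen in the high signal gives $g(2m+1/x_0)\le g(m)+xm/\tau$.

Every contract has $\bar t(m)\le U<c(y+1)$, and $\frac18\le m\le\frac14$.
So $0\le g\le8(y+1)$, and \eqref{eq:U} applies.
Substituting the two bounds above and using $U/c\ge g(m)$, we obtain
\[ xm\ge y+\tau\big(\nu(I)-\tfrac12\big)+\eta. \]
We also have $xm\ge y$, so \eqref{eq:Lambda} gives
\[ \Lambda\ge y+\tau\max\{0,\nu(I)-\tfrac12\}+\tfrac\tau2(1-\nu(I))+\eta
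= y+\tfrac\tau4+\tfrac\tau2\,|\nu(I)-\tfrac12|+\eta.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
If there is no partition, then $|\nu(I)-\frac12|\ge1/(2Z)$ for every $I$.
Since $\frac12\le\tau<1$, Lemmas \ref{lem:yes} and \ref{lem:no} show that a partition exists if and only if
$\OPT\ge w^*-c\big(y+\frac\tau4+\frac{\tau}{8Z}\big)$.
\end{proof}

\section{Future Work}
For fixed $n$ and $\epsilon$, the instance of Theorem \ref{thm:bounded} has $k^{O(k)}$ signal realizations.
With two outcomes and a free action, we do not know whether a number of contracts polylogarithmic in $n|\Sigma|$ always earns a constant fraction of $\OPT$.

The complexity of approximation also remains open.
The best linear contract can be found by enumerating the breakpoints of $\max\{u,v\}$, so Theorem \ref{thm:upper} gives a polynomial-time $(1+\ln(n+1))$-approximation in the same setting.
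An algorithm that improves this factor by an additive constant for large $n$ must output menus whose size is not bounded in terms of $n$, but Theorem \ref{thm:hard} leaves room for one.

\end{document}
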